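# Self-normalized Inference for a Functional Parameter under Unknown Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample splitting plus self-normalization (SS-SN) test for a functional parameter has a pivotal limit when the series is stationary and weakly dependent. A persistent series is informative about a fixed window of its state space only when it visits that window. The number of visits depends on the data and need not have a limit law under any scaling. We show that this randomness can be ignored. First, if the observations and the waiting times between them are jointly stationary and strongly mixing, a functional central limit theorem at deterministic sample sizes also holds at the diverging random sample size. No moment or tail condition is placed on the waiting times. Second, the SS-SN test computed from the visits is asymptotically valid uniformly over all Markov chains with a given minorization on the window, under moment, tightness and nondegeneracy conditions on the summands. Stationary, unit root, null recurrent and transient chains are all allowed. Third, we prove a Berry–Esseen bound of order $(\mathbb EN)^{-1/2}$ for bounded iid summands and every stopping time $N$ whose events $\{N\le k\}$ do not depend on the order of the observations. For bounded scalar functions of a chain with a one-step minorization, started from the minorizing law, this gives the rate $\log(\mathbb EN)/\sqrt{\mathbb EN}$. The logarithm cannot be removed.

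## 1 Introduction

Self-normalization (Lobato, 2001; Shao, 2010) yields pivotal tests for time series without an estimate of the long run variance. Zhang and Shao (2026) extended it to a functional parameter. They estimate a direction from the first part of the sample, project the second part on it, and self-normalize the resulting scalar sequence. Their theory rests on a functional central limit theorem (FCLT) for a stationary series, and they leave unit root series for future work.

The obstacle is already visible for a centered random walk with finite variance. Suppose the parameter describes the process on a bounded window. By the arcsine law, the second half of the sample contains no visit to the window with probability at least $1/2+o(1)$. The natural remedy is to list the visits and apply the test to that list. Measuring time by accumulated information is an old idea; see Lai and Siegmund (1983). Here, however, the length $N$ of the list is not under our control, and it is determined by the same path that produces the observations.

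The classical random index theorems (Anscombe, 1952; Blum et al., 1963) require $N/a_n$ to converge in probability, which fails for the random walk. Existing theory therefore imposes more structure.

- For null recurrent Markov chains, the return times are assumed to have regularly varying tails (Chen, 2000; Karlsen and Tjøstheim, 2001; Höpfner and Löcherbach, 2003). One then uses the independence of a limiting Brownian motion and a limiting stable subordinator (Kasahara, 1984). This is the earlier work closest to ours. Cavaliere et al. (2024) treat duration models with power tails.
- Li et al. (2016) allow a general Harris recurrent regressor, with errors independent of it.
- For linear processes, local time theory is available (Wang and Phillips, 2009), and Duffy (2020) obtains uniformity in an autoregressive root.

Within the self-normalization literature, Heinrichs and Mies (2026) study change point tests under nonstationarity, and Kutta and Shao (2026) construct confidence sequences. A confidence sequence is valid at every random sample size, but by the law of the iterated logarithm it cannot have width of order $N^{-1/2}$.

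In this article we show that the distribution of the waiting times needs no structure. There are three results.

(a) An FCLT at deterministic sample sizes transfers to the diverging random size $N$, provided the observations and waiting times are jointly stationary and strongly mixing. No mixing rate is needed. The waiting times may be infinite, and their law may change with the horizon.

(b) The SS-SN test keeps its usual critical values uniformly over a nonparametric class of Markov chains. The class is defined by a minorization on the window and by regularity conditions on the summands. Neither stationarity nor recurrence is assumed.

(c) For bounded iid summands, the Berry–Esseen theorem holds at every *symmetric* stopping time, with $\mathbb EN$ in place of the sample size. This gives the exact worst-case order of the normal approximation for bounded scalar functions of chains with a one-step minorization. The theorem of Bolthausen (1982), by comparison, concerns positive recurrent chains and rests on moments of the return times.

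All three come from one observation: deleting one term from an iid sequence postpones a symmetric stopping time by at most one step on average. To our knowledge, none of the three was previously available.

Section 2.1 contains the transfer theorem, Section 2.2 treats Markov chains, and Section 2.3 gives the rates. Section 3 concludes, and the proofs are in the supplement.

We write $\rightsquigarrow$ for weak convergence of processes in the uniform norm, and $W$ for a standard real Brownian motion. Functional parameters belong to a separable space $\mathbb H=L^2(\Omega,\omega)$, where $\omega$ is a finite measure. Its inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

## 2 Hypothesis testing with a random number of observations

We test $H_0:F=F_0$ against $F\ne F_0$. Let $F_{i:j}$ be an estimator of $F$ computed from $Y_i,\dots,Y_j$. Fix $\alpha\in(0,1)$. For a sample of size $k$, put $k_1=\lfloor\alpha k\rfloor$ and $R_j=\langle F_{1:k_1}-F_0,\,F_{k_1+1:j}-F_0\rangle$. The statistic of Zhang and Shao (2026) is

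$$
T_k=\frac{(k-k_1)^{3/2}R_k}{\big\{\sum_{j=k_1+1}^k(j-k_1)^2(R_j-R_k)^2\big\}^{1/2}}.
$$

We set $T_k=0$ if a subsample is empty or the ratio is $0/0$, and we allow $T_k=\pm\infty$. Let $U_{1,\gamma}$ be the upper $\gamma$ quantile of

$$
U_1=\frac{W(1)}{\big\{\int_0^1[W(r)-rW(1)]^2dr\big\}^{1/2}}.
$$

### 2.1 Hypothesis testing under arbitrary waiting times

Let $\tau_k\in[0,\infty]$ be the waiting time from $Y_k$ to $Y_{k+1}$. The number of observations made by time $n$ is

$$
N=\min\{k\ge1:\tau_1+\dots+\tau_k>n\}.
$$

The law of the sequence and the parameter $F$ may depend on $n$. By rescaling the waiting times, any sequence of positive horizons is therefore covered. For $0\le r\le t\le1$ define

$$
\mathbb G_k(r,t)=\frac{\lfloor kt\rfloor-\lfloor kr\rfloor}{\sqrt k}\big(F_{\lfloor kr\rfloor+1:\lfloor kt\rfloor}-F\big),
$$

which is zero for an empty subsample.

**Assumption 1.**

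(a) For each $n$, the sequence $(Y_k,\tau_k)_{k\ge1}$ is strictly stationary. Its strong mixing coefficients are bounded by a sequence $\kappa(j)\to0$ that does not depend on $n$.

(b) For every deterministic sequence $k=k_n\to\infty$, we have $\mathbb G_k(r,t)\rightsquigarrow H(t)-H(r)$. Here $H$ is a centered Brownian motion in $\mathbb H$ with covariance operator $C\neq0$.

When the law of $(Y_k)$ is fixed, part (b) is the $L^2$ form of the FCLT assumed by Zhang and Shao (2026). The estimator need not be linear, and $\tau_k$ may be a function of $Y_k$.

**Theorem 1.** *Suppose Assumption 1 holds, $N$ is finite almost surely, and its smallest median $a_n$ tends to infinity. Then $\log(N/a_n)$ is tight. Along every subsequence on which $N/a_n$ converges in law to some $\zeta$,*

$$
\big(\mathbb G_N(r,t),\,N/a_n\big)\rightsquigarrow\big(H(t)-H(r),\,\zeta\big),\qquad \zeta\text{ independent of }H.
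$$

*In particular, $\mathbb G_N(r,t)\rightsquigarrow H(t)-H(r)$ along the full sequence.*

**Corollary 1.** *Under the conditions of Theorem 1, the following hold.*

*(i) Under $H_0$, $T_N\to U_1$ in law.*

*(ii) If $\sqrt{a_n}\,\|F-F_0\|\to\infty$, then $T_N\to\infty$ in probability.*

*(iii) If $\sqrt{a_n}\,(F-F_0)\to c$ in $\mathbb H$ and $N/a_n\to\zeta$ in law, then $T_N$ converges in law to*

$$
\frac{W(1)+\sqrt{(1-\alpha)\zeta}\,\langle p,c\rangle/\langle p,Cp\rangle^{1/2}}{\big\{\int_0^1[W(r)-rW(1)]^2dr\big\}^{1/2}},\qquad p=H(\alpha)+\alpha\sqrt\zeta\,c,
$$

*where $W$, $H$ and $\zeta$ are independent.*

**Remark 1.** For a composite null $F=F_0(\cdot;\theta)$, take the contrast $F_{i:j}-F_0(\cdot;\hat\theta_{i:j})$ as the estimator and zero as the null value. Corollary 1 applies whenever this contrast satisfies Assumption 1(b). More generally, any null limit obtained from the FCLT by continuous mapping remains valid at the random sample size.

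**Remark 2.** Some restriction on the waiting times is necessary. If they could depend freely on the past, they could end the sample when a statistic first becomes significant. Note also that the independence in Theorem 1 concerns the limit of $N/a_n$. The finer fluctuations of $N$ may be strongly correlated with the estimator.

### 2.2 Hypothesis testing for Markov chains

Let $(Z_t)_{t\ge0}$ be a Markov chain with kernel $P$ on a standard Borel space, and let $A$ be a measurable window. Let $t_1<\dots<t_N$ be the visits to $A$ during $\{0,\dots,n\}$. For a fixed integer $h\ge0$ and a measurable $\mathbb H$-valued function $g$, put

$$
Y_k=(Z_{t_k},\dots,Z_{t_k+h}),\qquad F_{i:j}=\frac1{j-i+1}\sum_{k=i}^jg(Y_k).
$$

Only the values $g(Y_k)$ need to be observed, so the chain may have hidden components.

Fix $h$, an integer $m\ge1$, a number $\delta\in(0,1)$, and a tight family $\mathcal T$ of laws on $\mathbb H$. We consider all models $(P,A,g)$ that satisfy the following conditions.

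**Assumption 2.**

(a) There is a probability measure $\nu$ on $A$ such that $m^{-1}\sum_{j=1}^mP^j(z,\cdot)\ge\delta\nu(\cdot)$ for all $z\in A$.

(b) Given $Z_0=z\in A$, the law of $g(Z_0,\dots,Z_h)$ belongs to $\mathcal T$, and $\mathbb E_z\|g\|^3\le1/\delta$.

(c) The operator $C$ defined below satisfies $\operatorname{tr}C\ge\delta$.

To define the parameter, start the chain from $\nu$, and start an independent copy from $\nu$ whenever it leaves $A$ for good. This gives an infinite sequence of visits. Under (a) and (b), $F_{1:k}$ converges almost surely to a constant $F$, and $\sqrt k(F_{1:k}-F)$ has a Gaussian limit, whose covariance we call $C$; see Appendix A.3.

The restarts have no effect on $F$ in the two cases of main interest. If the chain is Harris recurrent with invariant measure $\pi$ and $\pi(A)>0$, the ratio ergodic theorem gives

$$
F=\pi(A)^{-1}\int_A\mathbb E_z\,g(Z_0,\dots,Z_h)\,\pi(dz).
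$$

If $\mathbb E_zg=F_0$ for all $z\in A$, then $F=F_0$ whether or not the chain is recurrent.

For any Harris recurrent chain, every petite set of positive invariant measure satisfies (a) for some $m$ and $\delta$ (Meyn and Tweedie, 2009, Section 5.5).

**Example 1.** Let $x_t=r(x_{t-1},\dots,x_{t-p})+\varepsilon_t$ with iid errors, let $Z_t=(x_t,\dots,x_{t-p+1})$, and let $A=I^p$ for a compact interval $I$ of positive length. Suppose $|r|\le R$ on $A$ and the error density has a fixed positive lower bound on $I+[-R,R]$. Then (a) holds uniformly with $m=p$, whatever $r$ is outside $A$. This includes linear autoregressions with stationary, unit, near-unit or explosive roots, threshold models, and heavy-tailed errors.

Take $p=1$ and suppose the chain is Harris recurrent. The choice $g(x)=\mathbf 1(Z_0\le x)$ gives the invariant distribution function on the window. The choice

$$
g(x,y)=\mathbf 1(Z_1\in I)\{\mathbf 1(Z_0\le x,Z_1\le y)-\mathbf 1(Z_0\le y,Z_1\le x)\}
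$$

gives $F=0$ for a reversible chain, even when $\pi$ is infinite. Both functions range over a relatively compact subset of $\mathbb H$, so (b) holds.

**Example 2.** In a predictive regression, let $Z_t=(x_t,y_t)$ and $A=I\times\mathbb R$. Suppose the transition density from $A$ is bounded below on a fixed rectangle in $A$. To test a proposed $h$-step prediction function $r_0$, take

$$
g(x)=\{y_1+\dots+y_h-r_0(x_0)\}\mathbf 1(x_0\le x).
$$

Conditions (a) and (b) hold if the prediction error has bounded conditional third moments on $A$. The errors may overlap in time and may be correlated with the innovations of the regressor.

**Theorem 2.** *Consider any sequence of models satisfying Assumption 2, with arbitrary initial laws, along which $N\to\infty$ in probability.*

*(i) Under $H_0$, $T_N\to U_1$ in law.*

*(ii) If $\sqrt N\,\|F-F_0\|\to\infty$ in probability, then $T_N\to\infty$ in probability.*

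*Moreover, with no assumption on the growth of $N$,*

$$
\limsup_{k\to\infty}\ \sup\ \mathbb P(T_N>U_{1,\gamma},\ N\ge k)\le\gamma, \tag{1}
$$

*where the supremum is over all null models satisfying Assumption 2, all initial laws and all horizons $n$.*

By (1), the user does not have to decide whether the series is stationary, integrated or transient. It is enough to reject only when the observed number of visits is large. For a stationary ergodic chain, part (ii) gives consistency against alternatives of larger order than $n^{-1/2}$. For a centered random walk with finite variance, $N$ has order $\sqrt n$ and the corresponding rate is $n^{-1/4}$.

### 2.3 Accuracy of the normal approximation

We now measure the cost of the random sample size for a fixed scalar projection. Let $V_1,V_2,\dots$ be iid elements of any measurable space. Call an almost surely finite stopping time $N\ge1$ *symmetric* if, for every $k$, $\mathbf 1(N\le k)$ is a symmetric function of $V_1,\dots,V_k$. Examples are the first time a sum of nonnegative costs exceeds a budget, the first time a value is repeated, and the first time every category has been seen.

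**Theorem 3.** *Let $\xi_i=\xi(V_i)$ satisfy $\mathbb E\xi_i=0$, $\mathbb E\xi_i^2=1$ and $|\xi_i|\le B$, and put $S_k=\xi_1+\dots+\xi_k$. Every symmetric stopping time $N$ has finite mean, and for all $y\in\mathbb R$,*

$$
\sup_x\big|\mathbb P(S_N\le x\sqrt N+y)-\Phi(x)\big|\le c_0\,\frac{B+y^2/B}{\sqrt{\mathbb EN}},
$$

*where $c_0$ is an absolute constant.*

At $y=0$ this is the classical order for a sample of size $\mathbb EN$. The stopping time may depend on the summands, and it need not be concentrated around its mean.

**Theorem 4.** *Suppose Assumption 2(a) holds with $m=1$ and $Z_0\sim\nu$. Let $h=0$, let $g$ be real valued with $|g|\le1$, and suppose $\sigma^2:=C\ge\delta$. Then, for every $n$,*

$$
\sup_x\Big|\mathbb P\Big(\frac{\sqrt N\,(F_{1:N}-F)}{\sigma}\le x\Big)-\Phi(x)\Big|\le c(\delta)\,\frac{\log(1+\mathbb EN)}{\sqrt{\mathbb EN}}.
$$

*Conversely, for $\delta=1/2$ there are finite irreducible chains and horizons, with $\mathbb EN\to\infty$, for which the left side is at least a positive constant times $\log(\mathbb EN)/\sqrt{\mathbb EN}$.*

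Thus, in this setting, leaving the dynamics outside the window unrestricted costs exactly one logarithm in the worst case.

## 3 Summary and conclusion

We have shown that the SS-SN test can be applied to the visits of a persistent series as though their number were fixed. Its critical values remain asymptotically valid uniformly over the Markov chains of Assumption 2, with no condition on the tails of their return times. Theorems 1 and 3 do not involve self-normalization, and they apply equally to other procedures run up to a deadline or a budget.

The results have limits. In Section 2.2 the parameter is local to a window, and integrated processes with general infinite-order moving average innovations are not covered. The rates in Section 2.3 concern a fixed scalar projection, and we have not obtained a rate for the SS-SN statistic itself. We have not examined finite sample performance by simulation.

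---

# Supplement

## A Proofs of main results

### A.1 Proof of Theorem 1

We use the standard Volkonskii–Rozanov inequality. If $M$ complex variables of modulus at most one are measurable with respect to successive blocks separated by $q$ indices, then the expectation of their product differs from the product of their expectations by at most $16M\kappa(q)$.

**Step 1: the scale of $N$.** This step follows the idea of Bollobás and Thomason (1987); for Harris chains, compare Chen (1999). If $N>2M\ell$, each of $M$ alternate blocks of length $\ell$ has total waiting time at most $n$. Hence

$$
\mathbb P(N>2M\ell)\le\mathbb P(N>\ell)^M+16M\kappa(\ell).
$$

Taking $\ell=a_n$ gives $\limsup\mathbb P(N>2Ma_n)\le2^{-M}$. Taking $\ell=\lfloor(a_n-1)/(2M)\rfloor$ makes the left side exceed $1/2$, so $\liminf\mathbb P(N>\ell)\ge2^{-1/M}$. Therefore $\log(N/a_n)$ is tight.

**Step 2: blocking.** Fix a positive integer $R$, and put $k=Ra_n$ and $\zeta_n=(N\wedge k)/k$. Pass to a subsequence along which $(\mathbb G_k,\zeta_n)$ converges jointly, and write the limit as $(H(t)-H(r),\zeta_R)$. Steps 2–4 show that $H$ and $\zeta_R$ are independent.

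Fix $s\in\mathbb R$ and a step function $\lambda:[0,1]\to\mathbb H$ with rational break points. Let $M$ be a multiple of their denominators, and let $\lambda_j$ be the value of $\lambda$ on $((j-1)/M,j/M)$. Put

$$
\xi_j^\infty=\big\langle\lambda_j,\,H(j/M)-H((j-1)/M)\big\rangle,\qquad\Theta=\sum_{j=1}^M\xi_j^\infty .
$$

The variable $\Theta$ does not depend on $M$. It suffices to prove that $\mathbb Ee^{is\zeta_R+i\Theta}=\mathbb Ee^{is\zeta_R}\,\mathbb Ee^{i\Theta}$.

Let $\ell=\lfloor k/M\rfloor$ and $q=\lfloor\sqrt\ell\rfloor$. The $j$th long block is $((j-1)\ell,\,j\ell-q]$, and the $j$th gap is $(j\ell-q,\,j\ell]$. Let $\sigma_j$ and $\sigma_j'$ be their total waiting times. Define

$$
\xi_j=\frac{\ell-q}{\sqrt k}\big\langle\lambda_j,\,F_{(j-1)\ell+1:j\ell-q}-F\big\rangle,\qquad K=M\wedge\min\{j:\sigma_1+\dots+\sigma_j>n\}.
$$

By Assumption 1(b), $(\xi_j)_{j\le M}$ converges to $(\xi_j^\infty)_{j\le M}$, jointly with $\zeta_n$.

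We claim that

$$
\mathbb P\Big(\sum_{j=1}^M\sigma_j'\le\min_{j\le M}\sigma_j\Big)\to1. \tag{A-1}
$$

Given $\epsilon\in(0,1)$, choose $u=u_n\in[0,\infty]$ with $\mathbb P(\sigma_1'>u)\le\epsilon\le\mathbb P(\sigma_1'\ge u)$. Then $\sum_j\sigma_j'\le Mu$ with probability at least $1-M\epsilon$. Each long block contains a diverging number of stretches of length $q$, separated by $q$ indices. The events that these stretches have total waiting time at least $u$ have probability at least $\epsilon$, and their indicators have pairwise covariances at most $\kappa(q)$. By Chebyshev's inequality, at least $M$ of them occur with probability tending to one, in which case $\sigma_j\ge Mu$. Since $\epsilon$ is arbitrary, (A-1) follows.

If $K<M$, then $N\le K\ell$. If $K\ge3$ and the event in (A-1) occurs, the first $(K-2)\ell$ waiting times sum to at most $\sigma_1+\dots+\sigma_{K-1}\le n$, so $N>(K-2)\ell$. Thus, with probability tending to one,

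$$
|\zeta_n-K/M|\le2/M+o(1). \tag{A-2}
$$

**Step 3: decoupling.** We show that $\mathbb E[e^{isK/M}\prod_je^{i\xi_j}]$ changes by $o(1)$ when the pairs $(\xi_j,\sigma_j)$ are replaced by independent pairs with the same marginal laws.

Using independent auxiliary randomization, write $\sigma_j$ as the common quantile function evaluated at a uniform variable $u_j$. Then $K$ is a nonincreasing function of $(u_1,\dots,u_M)$ with at most $M$ values. Divide the unit cube into $Q^M$ equal open cubes. They form at most $MQ^{M-1}$ strings parallel to the main diagonal. By monotonicity, $K$ is nonconstant on fewer than $M$ cubes of each string. These exceptional cubes have total volume at most $M^2/Q$.

For each cube $\prod_jI_j$, the Volkonskii–Rozanov inequality shows that both $\mathbb E\prod_j\mathbf 1(u_j\in I_j)$ and $\mathbb E\prod_je^{i\xi_j}\mathbf 1(u_j\in I_j)$ factorize up to $o(1)$. The total change is therefore at most $2M^2/Q+o(1)$, and $Q$ is arbitrary. The same argument applies to $\mathbb Ee^{isK/M}$.

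**Step 4: deleting one block.** Now let the pairs be independent, and extend $(\sigma_j)$ to an infinite iid sequence. Let $K_j$ be the value of $K$ when $\sigma_j$ is set to zero. Let $K_j'$ be its value when $\sigma_j$ is removed and the later terms are shifted back. Then $K\le K_j\le K_j'+1$, and $K_j'$ has the law of $K$. Hence $\mathbb E|K_j-K|\le1$. With $X=e^{isK/M}$ and $X_j=e^{isK_j/M}$, we obtain

$$
\sum_{j=1}^M\mathbb E|X-X_j|\le|s|.
$$

Write $e_j=e^{i\xi_j}$ and $c_j=\mathbb Ee_j$. We have

$$
\prod_je_j-\prod_jc_j=\sum_j\Big(\prod_{l<j}e_l\Big)(e_j-c_j)\prod_{l>j}c_l .
$$

The $j$th summand has mean zero after multiplication by $X_j$, because $X_j\prod_{l<j}e_l$ is independent of $e_j$. For every $\epsilon>0$, therefore,

$$
\Big|\mathbb E\Big[X\prod_je_j\Big]-\mathbb EX\prod_jc_j\Big|\le\sum_j\mathbb E\big[|X-X_j|\,|e_j-c_j|\big]\le\epsilon|s|+4\sum_j\mathbb P(|e_j-c_j|\ge\epsilon).
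$$

Let $n\to\infty$ and use (A-2) and Step 3. This gives

$$
\big|\mathbb Ee^{is\zeta_R+i\Theta}-\mathbb Ee^{is\zeta_R}\mathbb Ee^{i\Theta}\big|\le\frac{4|s|}M+\epsilon|s|+4\sum_j\mathbb P\big(|e^{i\xi_j^\infty}-\mathbb Ee^{i\xi_j^\infty}|\ge\epsilon\big).
$$

The $\xi_j^\infty$ are centered Gaussian with variances $O(1/M)$, so the last sum vanishes as $M\to\infty$. Letting $\epsilon\to0$ proves the independence.

**Step 5: rescaling.** We have $\mathbb G_{N\wedge k}(r,t)=\zeta_n^{-1/2}\mathbb G_k(\zeta_nr,\zeta_nt)$, and $\zeta_R>0$ almost surely by Step 1. By continuous mapping, the limit is $\zeta_R^{-1/2}\{H(\zeta_Rt)-H(\zeta_Rr)\}$. By independence and Brownian scaling, this process has the law of $H(t)-H(r)$ and is independent of $\zeta_R$. Finally, $\limsup_n\mathbb P(N>Ra_n)\to0$ as $R\to\infty$, which removes the truncation. ∎

### A.2 Proof of Corollary 1

Let $\mathbb G_N^0$ be $\mathbb G_N$ with $F_0$ in place of $F$, and put $w_N(t)=\langle\mathbb G_N^0(0,\alpha),\mathbb G_N^0(\alpha,t)\rangle$. With $N_1=\lfloor\alpha N\rfloor$,

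$$
T_N=w_N(1)\Big/\Big\{\frac1{N-N_1}\sum_{j=N_1+1}^N\Big[w_N(j/N)-\frac{j-N_1}{N-N_1}w_N(1)\Big]^2\Big\}^{1/2}. \tag{A-3}
$$

In case (iii), Theorem 1 gives

$$
w_N(t)\rightsquigarrow\langle p,H(t)-H(\alpha)\rangle+(t-\alpha)\sqrt\zeta\,\langle p,c\rangle .
$$

Given $(p,\zeta)$, the first term is a Brownian motion started at time $\alpha$, with variance rate $\langle p,Cp\rangle$. This rate is positive almost surely because $C\ne0$. The limiting denominator in (A-3) is therefore positive, and continuous mapping and Brownian scaling give (iii). Taking $c=0$ and arguing along subsequences gives (i).

For (ii), put $d=\sqrt N\|F-F_0\|$, which diverges in probability. Then $w_N(1)=\alpha(1-\alpha)d^2\{1+o_p(1)\}$. The drift of the second subsample cancels in the denominator of (A-3), which is therefore $O_p(d)$. ∎

### A.3 Proof of Theorem 2

**Step 1: cycles.** We use the splitting construction of Athreya and Ney (1978) and Nummelin (1978). Let $\bar P=m^{-1}\sum_{j=1}^mP^j$, and let $\rho(z,\cdot)\in[0,1]$ be a jointly measurable density of $\delta\nu$ with respect to $\bar P(z,\cdot)$.

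A *trial* at a visit time $t$ draws $j$ uniformly from $\{1,\dots,m\}$ and succeeds with probability $\rho(Z_t,Z_{t+j})$. Given the history up to $t$, the trial succeeds with probability $\delta$. Given that history and success, $Z_{t+j}$ has law $\nu$.

After a success, a new cycle starts at time $t+j$ with a new trial. After a failure, the next trial is held at the first visit at or after $t+j$. If there is no such visit, the cycle has infinite duration, and the next cycle is started by an independent chain with initial law $\nu$.

Start from $\nu$. However cycle $i$ ends, the initial state of cycle $i+1$ has law $\nu$, given the history at the start of cycle $i$. The cycles are therefore stationary and one-dependent. Let $\tau_i\ge1$ now denote the duration of cycle $i$, and let $L_i$ be its number of visits. Each trial accounts for at most $m$ visits, so

$$
\mathbb P(L_i>mj)\le(1-\delta)^j .
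$$

By the strong Markov property, $\mathbb E\|g(Y_k)\|^3\le1/\delta$ for every $k$. For $p<p'$, the Minkowski and Hölder inequalities give

$$
\Big\{\mathbb E\Big(\sum_{k\le L_1}\|g(Y_k)\|\Big)^p\Big\}^{1/p}\le\sum_{k\ge1}\{\mathbb E\|g(Y_k)\|^{p'}\}^{1/p'}\,\mathbb P(L_1\ge k)^{1/p-1/p'}. \tag{A-4}
$$

The law of large numbers then shows that $F_{1:k}\to F=\mathbb E\sum_{k\le L_1}g(Y_k)/\mathbb EL_1$.

Let $\eta_i$ and $\bar\eta_i$ be the sums of $g(Y_k)-F$ and of $\|g(Y_k)-F\|$ over cycle $i$. They are determined by cycles $i,\dots,i+h$. Thus $(\eta_i,\bar\eta_i,L_i,\tau_i)$ is stationary and $(h+1)$-dependent, and $\mathbb E\eta_i=0$. By (A-4) with $(p,p')=(5/2,3)$, the moment $\mathbb E\bar\eta_i^{5/2}$ is bounded uniformly over the class.

**Step 2: the FCLT for cycles.** Fix an orthonormal basis of $\mathbb H$, and let $\Pi_d$ be the projection that removes the first $d$ coordinates. Assumption 2(b) implies that $\mathbb E_z\|\Pi_dg\|^{5/2}\to0$ uniformly as $d\to\infty$. Applying (A-4) to $\Pi_dg$ with $(p,p')=(2,5/2)$ shows that $\mathbb E\|\Pi_d\eta_1\|^2\to0$ uniformly. Doob's inequality on each residue class modulo $h+2$ gives

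$$
\mathbb E\max_{j\le k}\Big\|\sum_{i\le j}\Pi_d\eta_i\Big\|^2\le4(h+2)^2\,k\,\mathbb E\|\Pi_d\eta_1\|^2 . \tag{A-5}
$$

Let $\Sigma$ be the long run covariance operator of $(\eta_i)$. The trace of $\Pi_d\Sigma\Pi_d$ also tends to zero uniformly.

Any sequence of models has a subsequence along which $\mathbb EL_1$ and all matrix entries of $\Sigma$ converge. Along it, the invariance principle for finitely dependent arrays under Lyapunov's condition applies to the first $d$ coordinates. Together with (A-5), this shows that $k^{-1/2}\sum_{i\le kr}\eta_i$ converges to the same Brownian motion for every $k=k_n\to\infty$.

For a fixed model, the same argument and the law of large numbers for $(L_i)$ give the Gaussian limit stated in Section 2.2, with $C=\Sigma/\mathbb EL_1$. By Assumption 2(c), every subsequential limit has nonzero covariance. So, along the subsequence, $(\eta_i,\tau_i)$ satisfies Assumption 1 with the sample mean as estimator.

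**Step 3: the initial segment.** For an arbitrary initial law, begin the trials at the first visit. Let $t^\circ$ be the time of the first successful trial, with $t^\circ=\infty$ if there is none. The number of visits before the first cycle has a uniform geometric tail. As in (A-4), the sum of $\|g(Y_k)-F\|$ over these visits is uniformly $O_p(1)$.

Given $t^\circ=t<\infty$, the subsequent cycles have the law described in Step 1. Define

$$
K(b)=\min\{k:\tau_1+\dots+\tau_k>b\},
$$

and let $a(b)$ be its smallest median. On $\{t^\circ\le n\}$ put $K=K(n-t^\circ)$. The first cycle starts between $t^\circ+1$ and $t^\circ+m$. The sample therefore contains all visits of the first $K-m-1$ cycles, and no visit from a cycle after the $K$th.

If $a(b)\le a$ for an integer $a$, one-dependence of the durations gives $\mathbb P\{K(b)>M(a+1)\}\le2^{-M}$. Hence, for each fixed $a$,

$$
\sup\ \mathbb P\big(N\ge k,\ \text{and either }t^\circ>n\text{ or }a(n-t^\circ)\le a\big)\to0\qquad(k\to\infty), \tag{A-6}
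$$

where the supremum is over models, initial laws and horizons.

**Step 4: conclusion.** Take any sequence of models, initial laws and horizons, together with thresholds $k\to\infty$. Pass to a subsequence as in Step 2. By (A-6), there are numbers $a'\to\infty$ such that the events $E=\{t^\circ\le n,\ a(n-t^\circ)>a'\}$ satisfy

$$
\mathbb P(\{N\ge k\}\setminus E)\to0. \tag{A-7}
$$

Theorem 1 applies to every deterministic sequence of horizons $b$ with $a(b)>a'$. It therefore applies uniformly over such horizons, and we may condition on $t^\circ$. Thus, conditionally on $E$, the variable $\log\{K/a(n-t^\circ)\}$ is tight, and $K^{-1/2}\sum_{i\le Kr}\eta_i$ converges to a nonzero Brownian motion. This tightness, Doob's inequality and the moment bounds of Step 1 also give, on $E$,

$$
\max_{j\le K}\Big|\sum_{i\le j}(L_i-\mathbb EL_1)\Big|=o_p(K),\qquad\max_{i\le K}\bar\eta_i=o_p(\sqrt K).
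$$

It follows that $N=K\,\mathbb EL_1\{1+o_p(1)\}$, and that visit $\lfloor Nr\rfloor$ belongs to cycle $Kr+o_p(K)$, uniformly in $r$. The initial segment and any incomplete cycle contribute $o_p(\sqrt K)$. By asymptotic equicontinuity, on $E$,

$$
\sup_{0\le r\le1}\Big\|\mathbb G_N(0,r)-(K\,\mathbb EL_1)^{-1/2}\sum_{i\le Kr}\eta_i\Big\|=o_p(1).
$$

Since $\mathbb G_N(r,t)=\mathbb G_N(0,t)-\mathbb G_N(0,r)$, the argument of Appendix A.2 applies. Under the null it yields

$$
\mathbb P(\{T_N>x\}\cap E)-\mathbb P(U_1>x)\,\mathbb P(E)\to0\qquad\text{for every }x.
$$

The original sequence was arbitrary, so this and (A-7) prove (1). If $N\to\infty$ in probability, choose the thresholds so that $\mathbb P(N\ge k)\to1$. Then $\mathbb P(E)\to1$, which proves (i). Part (ii) follows as in Appendix A.2. ∎

### A.4 Proof of Theorem 3

Here $\lesssim$ hides an absolute constant. Put $J_k=\mathbf 1(N\le k)$, and note that $B\ge1$.

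**Step 1: reductions.** By symmetry, if $N>jk$, then almost surely none of the first $j$ blocks of length $k$ would cause stopping on its own. So $\mathbb P(N>jk)\le\mathbb P(N>k)^j$, and $\mathbb EN\le k/\mathbb P(N\le k)$. Thus $\mathbb EN<\infty$ and

$$
\mathbb P(N\le t)\le t/\mathbb EN\quad(t>0),\qquad \mathbb EN^{-1/2}\le2/\sqrt{\mathbb EN}. \tag{A-8}
$$

The second bound follows by integrating the first.

Set $\Lambda=66B$, $\epsilon=\mathbb EN^{-1/2}$ and $w(y)=1+y^2/\Lambda^2$. It suffices to bound the error by a constant times $\Lambda\epsilon\,w(y)$. The stopping time $N\vee\lceil\Lambda^2\rceil$ is symmetric, has no larger value of $\epsilon$, and differs from $N$ with probability at most $\Lambda\epsilon$. We may therefore assume that $N\ge\Lambda^2$.

**Step 2: the basic identity.** For a locally bounded measurable function $f$, let $\mathcal Df(s)=\mathbb E[\xi_1f(s+\xi_1)]$. Symmetry gives $\mathbb E[J_k\xi_kf(S_k)]=k^{-1}\mathbb E[J_kS_kf(S_k)]$. Since $J_k=J_{k-1}+\mathbf 1(N=k)$, we obtain

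$$
\mathbb E[J_{k-1}\mathcal Df(S_{k-1})]=\frac1k\mathbb E[J_kS_kf(S_k)]-\mathbb E[\mathbf 1(N=k)\,\xi_kf(S_k)]. \tag{A-9}
$$

This is an analogue of the pivotality formula of Russo (1981).

**Step 3: two estimates.** Take $f(s)=s$ in (A-9). The increments after $N$ are centered and independent of the past, so $\mathbb E[J_kS_N^2]\le\mathbb E[J_kS_k^2]$. Hence

$$
\mathbb E[J_kS_N^2]\le k\,\mathbb P(N\le k)+kB\,\mathbb E[\mathbf 1(N=k)|S_N|].
$$

Put $v=\mathbb E[S_N^2N^{-3/2}]$, which is finite because $|S_N|\le BN$. Multiply the last display by $k^{-5/2}$ and sum over $k$. Using $B\le\sqrt N$ and the Cauchy–Schwarz inequality, we get $\frac23v\le3\epsilon+\sqrt{\epsilon v}$. Therefore

$$
\mathbb E\big[N^{-1/2}(1+S_N^2/N)\big]\lesssim\epsilon. \tag{A-10}
$$

Next let $I$ be any interval of length $4\Lambda$. The classical Berry–Esseen theorem gives $\mathbb P(S_j\in I)\lesssim\Lambda/\sqrt{j+1}$ for $j\ge0$. Split $S_j$ into two independent halves $S'$ and $S''$, use $S_j^2\le2S'^2+2S''^2$, and in each term condition on the half that is squared. This gives $\mathbb E[S_j^2\mathbf 1(S_j\in I)]\lesssim\Lambda j/\sqrt{j+1}$.

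Apply these bounds to $S_k-S_N$, given the history up to $N$. For any deterministic intervals $I_k$ of length $4\Lambda$,

$$
\sum_k\frac1k\,\mathbb E\Big[J_k\Big(1+\frac{S_k^2}k\Big)\mathbf 1(S_k\in I_k)\Big]\lesssim\mathbb E\Big[\Big(1+\frac{S_N^2}N\Big)\sum_{k\ge N}\frac{\Lambda}{k\sqrt{k-N+1}}\Big]\lesssim\Lambda\epsilon. \tag{A-11}
$$

The last step uses $\sum_{k\ge N}k^{-1}(k-N+1)^{-1/2}\lesssim N^{-1/2}$ and (A-10).

**Step 4: a smoothed indicator.** Define

$$
\mathcal M_1f(s)=\mathbb E\Big[\xi_1^2\int_0^1f(s+u\xi_1)\,du\Big],\qquad\mathcal M_2f(s)=\mathbb E\Big[\xi_1^2\int_0^12(1-u)f(s+u\xi_1)\,du\Big].
$$

The first is the zero bias average of Goldstein and Reinert (1997). Both operators average over shifts of size at most $B$, and they commute with each other and with differentiation. For smooth $f$, Taylor's formula gives

$$
\mathcal Df=\mathcal M_1f',\qquad\mathbb Ef(\cdot+\xi_1)-f=\tfrac12\mathcal M_2f''.
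$$

Fix a smooth function $\chi$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le1$. Let $\chi_\Lambda(s)=\chi(s/\Lambda)$, and from now on put

$$
\psi=\mathcal M_1^2\chi_\Lambda,\qquad f=\tfrac12\mathcal M_1\mathcal M_2\chi_\Lambda',\qquad\varphi=\tfrac12(\mathcal M_2-\mathcal M_1)\chi_\Lambda .
$$

These choices give two exact relations:

$$
\mathbb E\psi(\cdot+\xi_1)-\psi=\mathcal Df,\qquad f-\tfrac12\psi'=\mathcal D\varphi. \tag{A-12}
$$

The function $\psi$ increases from $0$ to $1$ within $[-2\Lambda,2\Lambda]$. The functions $f$, $\varphi$, $\psi'$ and $\psi''$ vanish outside that interval. Moreover $|f|\le1/(2\Lambda)$, and $|\varphi|,|\psi'|,|\psi''|\lesssim1$.

**Step 5: telescoping.** Fix $x$ and $y$. Let $b_k=x\sqrt k+y$, $d_k=b_{k+1}-b_k$ and $D_k=S_k-b_k$. By the first relation in (A-12),

$$
\begin{aligned}
\mathbb E[J_k\psi(D_k)]-\mathbb E[J_{k-1}\psi(D_{k-1})]={}&\mathbb E[\mathbf 1(N=k)\psi(D_k)]+\mathbb E[J_{k-1}\mathcal Df(S_{k-1}-b_k)]\\
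&+\mathbb E[J_{k-1}\{\psi(D_{k-1}-d_{k-1})-\psi(D_{k-1})\}].
\end{aligned}
$$

Apply (A-9) to the middle term and sum over $k$. We have $d_k\to0$, and $\mathbb E[J_k\psi(D_k)]\to1-\Phi(x)$ by the central limit theorem. Hence

$$
1-\Phi(x)-\mathbb E\psi(D_N)+\mathbb E[\xi_Nf(D_N)]=\sum_k\mathbb E\Big[J_k\Big\{\frac{S_k}kf(D_k)+\psi(D_k-d_k)-\psi(D_k)\Big\}\Big]. \tag{A-13}
$$

By Taylor's formula and the second relation in (A-12), the expression in braces equals

$$
\frac x{\sqrt k}\mathcal D\varphi(D_k)+\frac{y+D_k}kf(D_k)+\Big(\frac x{2\sqrt k}-d_k\Big)\psi'(D_k)+d_k^2\int_0^1(1-u)\psi''(D_k-ud_k)\,du. \tag{A-14}
$$

To make the bounds uniform in $x$, note that if $k\ge\Lambda^2$, $\beta\ge\sqrt{k/2}$ and $|S_k-x\beta-y|\le2\Lambda$, then

$$
1+x^2\lesssim w(y)\,(1+S_k^2/k). \tag{A-15}
$$

Consider the last three terms of (A-14), with $u$ held fixed in the last one. They are bounded by constant multiples of $(1+|y|/\Lambda)/k$, $|x|/k$ and $x^2/k$, respectively. Each vanishes unless $|S_k-x\beta-y|\le2\Lambda$ for a deterministic $\beta\ge\sqrt k$. Also $J_k=0$ for $k<\Lambda^2$. By (A-15) and (A-11), their total contribution to (A-13) is $\lesssim\Lambda\epsilon\,w(y)$.

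For the first term of (A-14), apply (A-9) once more, at index $k+1$. After reindexing, its contribution is

$$
\sum_{k\ge2}\frac{x}{k\sqrt{k-1}}\,\mathbb E[J_kS_k\varphi(S_k-b_{k-1})]-\mathbb E\Big[\frac{x\,\xi_N}{\sqrt{N-1}}\,\varphi(S_N-b_{N-1})\Big].
$$

In the series, use $|xS_k|/\sqrt k\le x^2+S_k^2/k$, then (A-15) with $\beta=\sqrt{k-1}$, and then (A-11). In the last expectation, $\varphi$ vanishes unless $|x|\sqrt{N-1}\le|S_N|+|y|+2\Lambda$. That expectation is therefore bounded in absolute value by a constant times

$$
B\,\mathbb E\frac{|S_N|+|y|+\Lambda}N\le B\,\mathbb E\Big[N^{-1/2}\Big(\frac{|S_N|}{\sqrt N}+\frac{|y|}\Lambda+1\Big)\Big]\lesssim\Lambda\epsilon\,w(y),
$$

by (A-10). So the whole right side of (A-13) is $\lesssim\Lambda\epsilon\,w(y)$.

**Step 6: absorbing the boundary term.** Keep $x$ fixed and write $\Psi(y)=\mathbb E\psi(S_N-x\sqrt N-y)$. Let

$$
\Delta=\sup_y\frac{|\Psi(y)-\{1-\Phi(x)\}|}{w(y)}\le1.
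$$

Since $w(y\pm4\Lambda)\le33\,w(y)$,

$$
|\mathbb E[\xi_Nf(D_N)]|\le\frac B{2\Lambda}\mathbb P(|D_N|\le2\Lambda)\le\frac B{2\Lambda}\{\Psi(y-4\Lambda)-\Psi(y+4\Lambda)\}\le\frac{33B}\Lambda\Delta\,w(y)=\frac12\Delta\,w(y).
$$

Substituting in (A-13) gives $\Delta-\Delta/2\lesssim\Lambda\epsilon$. Finally,

$$
\Psi(y+2\Lambda)\le\mathbb P(S_N>x\sqrt N+y)\le\Psi(y-2\Lambda),
$$

so the error is $\lesssim\Lambda\epsilon\,w(y)$, as required. ∎

### A.5 Proof of Theorem 4

**Upper bound.** Constants may depend on $\delta$. Use the cycles of Appendix A.3. Since $m=1$, a cycle that ends with a success ends at the time of that trial, and the next state is independent of the whole cycle. Since $h=0$, the triples $(\eta_i,L_i,\tau_i)$ are therefore iid. They satisfy $|\eta_i|\le2L_i$ and $\mathbb E\eta_i^2=\sigma^2\mathbb EL_1$, and $L_i$ has a geometric tail with $\mathbb EL_1\le1/\delta$.

The stopping time $K=K(n)$ is symmetric, and $\sum_{i<K}L_i<N\le\sum_{i\le K}L_i$. With $b=\mathbb EK$, Wald's identity gives $b\le\mathbb EN\le b/\delta$. We may assume that $b$ is large.

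Choose a large constant $c_1$. By (A-8), Markov's inequality and Bernstein's inequality, the following hold outside an event of probability $O(b^{-1}\log^2b)$:

- $\log^2b\le K\le b^2$;
- $L_i\le c_1\log b$ for all $i\le b^2$;
- $|\sum_{i\le k}(L_i-\mathbb EL_1)|+|\sum_{i\le k}\eta_i|\le c_1\sqrt{k\log b}$ for all $\log^2b\le k\le b^2$.

Let $\xi_i$ be $\eta_i\mathbf 1(L_i\le c_1\log b)$, centered and scaled to unit variance. Then $|\xi_i|\le c_2\log b$, and the truncation changes the mean and variance by $O(b^{-3})$. When the three statements above hold,

$$
N(F_{1:N}-F)=\sum_{i\le K}\eta_i+O(\log b),\qquad\frac N{K\,\mathbb EL_1}=1+O\Big(\sqrt{\frac{\log b}K}\Big).
$$

Consequently

$$
\sqrt K\cdot\frac{\sqrt N(F_{1:N}-F)}\sigma=\sum_{i\le K}\xi_i+O(\log b).
$$

Theorem 3, with $B=c_2\log b$ and $y=\pm c_3\log b$, gives the upper bound.

**Lower bound.** Take the states $0,\dots,r+1$ and the window $A=\{0,\dots,r\}$. From $j\in A$, the chain moves to $0$ or to $j+1$ with equal probability. From $r+1$, it moves to $0$ with probability $n^{-2}$ and otherwise stays. Let $\nu$ be the point mass at $0$, let $g(0)=-1$, and let $g(j)=1$ for $j\ge1$.

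Cut the path at its returns to $0$. The segments are iid. A segment with $L$ visits has centered sum $\eta=L-2-LF$. It reaches $r+1$ with probability $p=2^{-r-1}$. Since $\mathbb EL=2-2p$, we have $F=O(p)$, and $\sigma^2=\mathbb E\eta^2/\mathbb EL\to1$ as $r\to\infty$. The assumptions thus hold with $\delta=1/2$ for large $r$. A segment that reaches $r+1$ has centered sum $\eta^*=r-1+o(1)$.

Choose $n=n(r)$ so large that, with probability at least $1-p$, the chain reaches $r+1$ by time $n$ and stays there until time $n$. Then $\mathbb EN\asymp1/p$, because the expected number of visits after a return from $r+1$ is at most one.

Let $G$ be the number of segments before the first one that reaches $r+1$. It is geometric, and $pG$ converges in law to a standard exponential variable $\mathcal E$. Given $G$, the sums over these segments are iid, with mean $-p\eta^*/(1-p)$, variance $v_r\to2$ and bounded third moments. Applying the classical Berry–Esseen theorem conditionally on $G$ gives

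$$
\mathbb P(F_{1:N}\le F)=\mathbb E\Big[\Phi\Big(-\frac{\eta^*\{1-pG/(1-p)\}}{\sqrt{v_rG}}\Big)\mathbf 1(G\ge1)\Big]+O(\sqrt p).
$$

The variables $(pG)^{\pm1/2}\mathbf 1(G\ge1)$ are uniformly integrable, and $|\Phi(t)-1/2|\le|t|$. Therefore

$$
\frac{1/2-\mathbb P(F_{1:N}\le F)}{r\sqrt p}\to\frac1{2\sqrt\pi}\,\mathbb E\big(\mathcal E^{-1/2}-\mathcal E^{1/2}\big)=\frac14 .
$$

Since $r\sqrt p\asymp\log(\mathbb EN)/\sqrt{\mathbb EN}$, the error at $x=0$ has the stated order. ∎
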